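# Random Projections Are Near-Optimal Dual Encoders for Lexical Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Random projections let a dual encoder imitate sparse retrieval, at a dimension that grows with query length times document length. We ask whether learned encoders can do much better when they may be nonlinear, need only rank correctly, are tailored to the language model, and may fail on a constant fraction of queries. For finite-precision encoders and independent-term language models, we prove that they cannot. Up to logarithmic and precision factors, a $k$-dimensional encoder gains nothing from terms whose query–document correlation is below $1/\sqrt k$, however many there are. A reweighted random projection makes full use of the terms above that level, so it is near-optimal for every such model. In particular, query length times document length is the dimension needed to gain any constant advantage over chance on a task that sparse retrieval solves almost perfectly. We also extend the lower bound to multi-vector encoders.

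## 1 Introduction

A first-stage retriever must notice when a document shares a few important words with a query. Sparse bag-of-words models do this by construction. Dual encoders must do it through one inner product between short dense vectors, and their accuracy falls as documents grow longer.

Luan et al. (2020) studied this effect using random projections. For Boolean queries with $L_Q$ terms and documents with $L_D$ terms, they showed that dimension $24L_QL_D\ln(4/\delta)$ preserves any given pairwise ranking with probability $1-\delta$. They left open whether general encoders need a comparable dimension. As they explained, lower bounds from dimensionality reduction do not settle the matter: text from a simple stochastic process might be easier than the worst case, norms might be allocated more efficiently, and nonlinear encoders might rank well while distorting scores.

Counting bits cannot settle it either, because a document can be written down in $O(L_D\log v)$ bits over a vocabulary of size $v$. A lower bound near $L_QL_D$ has to use the fact that the score is an inner product.

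We first prove such a bound for every finite-precision encoder, on random text and at constant error. The proof adds up the encodings of many documents and shows that an accurate encoder would make this short sum too informative.

Next, we match the bound for every binary independence model with nonnegative correlations and term probabilities at most $1/2$. Whatever recall an encoder achieves in dimension $k$, a reweighted random projection nearly achieves in dimension $k$ times logarithmic and precision factors. The bound of Luan et al. is therefore optimal up to such factors. Finally, we consider scores that take the maximum of several inner products.

## 2 Analyzing dual encoder recall

Queries and documents are count vectors or Boolean vectors over $v$ terms. We write $e_w$ for one occurrence of term $w$, and $C,c$ for positive absolute constants.

**Definition 2.1.** A **$(k,B)$-encoder** is a pair of arbitrary functions $f,g$ from queries and documents to integer vectors in $[-2^B,2^B]^k$, where $k,B\ge1$ are integers. Its score is $S(q,d)=\langle f(q),g(d)\rangle$. Throughout, $\Lambda=B+\log_2(2k)$.

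After rescaling, this covers fixed-point vectors. It also covers floating-point vectors with exact inner products, where $B$ is the mantissa length plus the width of the exponent range.

**Definition 2.2.** Draw a query and its gold document from a joint distribution, and draw $N-1$ independent distractors from the document marginal. Place the gold document at a uniformly random position. For $1\le r<N$, the **recall** of a ranker is the probability that the gold document is among the $r$ it returns. An encoder returns the $r$ highest-scoring documents, breaking ties by position.

Chance recall is $r/N$. The encoder may depend on the distribution in any way, but it is fixed before the documents are drawn. Our lower bounds extend to randomized encoders by averaging.

### 2.1 Bounds on arbitrary encoders

Let $\mathrm{Poi}(\alpha)$ denote a vector of independent Poisson counts with means $\alpha_w$.

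**Definition 2.3.** A **Poisson model** has nonnegative rate vectors $\alpha,\beta,\mu$ with $\mu_w\le\min(\alpha_w,\beta_w)$. The query and gold document are
$$Q=X+Z,\qquad D=Y+Z,$$
where $X\sim\mathrm{Poi}(\alpha-\mu)$, $Y\sim\mathrm{Poi}(\beta-\mu)$ and $Z\sim\mathrm{Poi}(\mu)$ are independent. The model is **$\lambda$-weak** if $\mu_w\le\lambda\sqrt{\alpha_w\beta_w}$ for all $w$.

Thus $Z$ holds the shared words, and $\lambda$ bounds the correlation between $Q_w$ and $D_w$. Many weakly correlated terms can together identify the gold document almost surely. Our main result says that a short inner product cannot collect this evidence.

**Theorem 1.** *Let $(Q,D)$ follow a $\lambda$-weak Poisson model, and let $D'\sim\mathrm{Poi}(\beta)$ be independent of $Q$. For every $(k,B)$-encoder and every threshold function $\tau$,*
$$\Big|\Pr[S(Q,D)>\tau(Q)]-\Pr[S(Q,D')>\tau(Q)]\Big|\le C\lambda\sqrt k\,\Lambda^{5/2}.$$

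The proof is in §A.3. The bound depends on the model only through $\lambda$. It therefore also holds conditionally on a latent topic that sets the rates and is visible to both encoders, provided each conditional model is $\lambda$-weak.

**Why the inner product matters.** A threshold on an integer score is a combination of the functions $e^{i\theta S}$, with total weight $O(\Lambda)$. These functions multiply across documents:
$$\prod_{j=1}^t e^{i\theta S(q,d_j)}=\exp\Big(i\theta\Big\langle f(q),\sum_{j=1}^t g(d_j)\Big\rangle\Big).$$
Suppose each factor responds to whether $d_j$ contains the $j$th query word. Then the sum of the $t$ encodings predicts the parity of $t$ membership questions, one for each document. With $t=L_Q$, that sum is a summary of $L_QL_D$ words, yet it has only $k$ coordinates. The following lemma limits what such a summary can predict.

**Lemma 1.** *Let $D_1,\dots,D_t\sim\mathrm{Poi}(\beta)$ be independent, and let $U$ be any function of $t$ documents with at most $e^\kappa$ values. For each $\mathbf w\in[v]^t$, let $\varphi_{\mathbf w}$ be a complex function with $|\varphi_{\mathbf w}|\le1$, and put*
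$$\Delta_{\mathbf w}=\sum_{\epsilon\in\{0,1\}^t}(-1)^{t-|\epsilon|}\,\mathbb E\,\varphi_{\mathbf w}\big(U(D_1+\epsilon_1e_{w_1},\dots,D_t+\epsilon_te_{w_t})\big).$$
*Then for $0<\gamma\le1$,*
$$\sum_{\mathbf w}\beta_{w_1}\cdots\beta_{w_t}|\Delta_{\mathbf w}|^2\le(2/\gamma)^te^{2\gamma\kappa}.$$

This is a Poisson version of a known hypercontractive bound for random access codes (§4), and is proved in §A.1. We use it to control the interaction between a word in the query and the same word in the document,
$$\nabla_wF(q,d)=F(q+e_w,d+e_w)-F(q+e_w,d)-F(q,d+e_w)+F(q,d).$$

**Lemma 2.** *Let $M\ge3$, $G=\mathbb Z_M^n$, $\kappa=n\ln M$, and $\chi(x,y)=e^{2\pi i\langle x,y\rangle/M}$. For arbitrary maps $f,g$ from count vectors to $G$, let $z(q,d)=\chi(f(q),g(d))$. If $Q\sim\mathrm{Poi}(\alpha)$ and $D\sim\mathrm{Poi}(\beta)$ are independent, then*
$$\sum_w\sqrt{\alpha_w\beta_w}\,\big|\mathbb E\,\nabla_wz(Q,D)\big|\le C\sqrt\kappa\,\ln(2\kappa).$$

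The proof is in §A.2. Theorem 1 follows by introducing the shared words gradually.

### 2.2 Optimality of random projections

We now turn to the binary independence model (Robertson and Spärck Jones, 1976), in the following joint form.

**Definition 2.4.** In an **independent-term model**, the pairs $(q_w,d_w)\in\{0,1\}^2$ are independent across terms. Term $w$ has arbitrary marginals $a_w=\Pr[q_w=1]$ and $b_w=\Pr[d_w=1]$ in $(0,\frac12]$, and arbitrary correlation $\rho_w\ge0$. Let $R(\lambda)$ be the best recall of any ranker that sees only the terms with $\rho_w\ge\lambda$.

The ranker defining $R(\lambda)$ has no architectural restrictions. It could, for example, use cross-attention.

**Theorem 2.** *Fix an independent-term model, $0<\lambda\le1$ and $0<\delta\le\frac12$.*

*(a) Every $(k,B)$-encoder has recall at most $R(\lambda)+C\lambda\sqrt k\,\Lambda^{5/2}$.*

*(b) There is a $(k,B)$-encoder with recall at least $R(\lambda)-\delta$, where*
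$$k\le C\lambda^{-2}\delta^{-4}\ln^5(vN/\delta),\qquad B\le C\ln(kv/\delta).$$
*It is a rounded Rademacher projection of centered, reweighted bags of words, with one extra coordinate for a document prior.*

The proof is in §A.4. Up to logarithmic and precision factors in its argument, $R(1/\sqrt k)$ is thus the best recall available in dimension $k$. Setting $\lambda=c\delta/(\sqrt k\,\Lambda^{5/2})$ in both parts, with tolerance $\delta/2$ in (b), gives the following.

**Corollary 1.** *For every independent-term model and every $(k,B)$-encoder, a projection encoder as in Theorem 2(b), of dimension*
$$k\cdot O\big(\Lambda^5\delta^{-6}\ln^5(vN/\delta)\big),$$
*has recall at least that of the given encoder minus $\delta$.*

### 2.3 Application to document length

Let $p$ be any unigram distribution, such as a Zipf law. The **length model** is the Poisson model with $\alpha=L_Qp$, $\beta=L_Dp$ and $\mu=sp$. Here $L_Q,L_D\ge1$ are the expected lengths, and $0<s\le\min(L_Q,L_D)$ is the expected number of words in the shared part $Z$.

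**Corollary 2.** *In the length model, every $(k,B)$-encoder has recall at most*
$$\frac rN+C\,s\sqrt{\frac{k}{L_QL_D}}\;\Lambda^{5/2}.$$
*If $p$ is uniform and $v\ge NL_QL_D/\delta$ with $0<\delta\le\frac12$, then Boolean inner product has recall at least $1-e^{-s}-\delta$. In that case a projection encoder of dimension $O\big(s^{-2}L_QL_D\,\delta^{-4}\ln^5(vN/\delta)\big)$ has recall at least $1-e^{-s}-2\delta$.*

For uniform $p$, large $v$ and $s\ge1$, the quantity $s/\sqrt{L_QL_D}$ is of the order of the normalized margin of Luan et al. Their inverse-square dependence on the margin is therefore shared by all finite-precision encoders on this task. We can also state a direct converse to their guarantee for Boolean inner product.

**Corollary 3.** *Let $L_Q,L_D\ge30$ and $v\ge25L_QL_D$. Suppose a randomized $(k,B)$-encoder satisfies $\Pr[S(q,d_1)\le S(q,d_2)]\le\frac14$ whenever $q,d_1,d_2$ are Boolean, $q$ has at most $L_Q$ terms, each $d_i$ has at most $L_D$ terms, and $\langle q,d_1\rangle>\langle q,d_2\rangle$. Then $k\Lambda^5\ge cL_QL_D$.*

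Both corollaries are proved in §A.5.

**On the scope of the bounds.** Finite precision can be replaced by an exponentially small margin. Suppose $f$ and $g$ take real values in the unit ball, and a win over a distractor counts only if the score gap exceeds $2^{-B}$. Rounding coordinates to multiples of $2^{-B}/(8\sqrt k)$ changes each score by at most $2^{-B}/4$, so it preserves these wins. It increases $\Lambda$ by only a constant factor, so our lower bounds apply.

Three limitations remain. First, we prove nothing for exact real arithmetic with arbitrarily small gaps. Second, the encoder must be fixed before the collection is drawn, since otherwise the query encoder could search the collection itself and output the identity of its answer. Third, the logarithmic factors make the results asymptotic, and they give no numerical guarantee at dimensions such as 768.

## 3 Multi-vector encodings

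Consider the score $\max_{j\le m}\langle f_j(q),g_j(d)\rangle$, where each $(f_j,g_j)$ is a $(k,B)$-encoder. The multi-vector model of Luan et al. is the case in which all $f_j$ are equal.

**Theorem 3.** *In a $\lambda$-weak Poisson model, every such score has recall at most*
$$m\big(r/N+C\lambda\sqrt k\,\Lambda^{5/2}\big).$$
*In the length model with $N\ge4mr$, recall $\frac12$ therefore requires $k\Lambda^5\ge cL_QL_D/(sm)^2$.*

**On the tightness of the bound.** Take the uniform model of Corollary 2, with $s$ constant and $m\le\min(L_Q,L_D)$. Splitting the vocabulary into $m$ segments and projecting each one attains dimension $L_QL_D/m^2$, up to logarithms, so the theorem is tight for this class of scores. With a single query vector, the same construction gives $L_QL_D/m$. We leave the gap between $m$ and $m^2$ open in that case. The proof and both constructions are in §A.6.

## 4 Related work

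**Limits of embeddings.** Larsen and Nelson (2017) and Alon and Klartag (2017) bound the dimension needed for low distortion on worst-case point sets. For retrieval, Weller et al. (2025) and Bangachev et al. (2026) study the dimension and margin needed to realize every small set of relevant documents. Jayaram (2026) and Jayaram et al. (2026) give lower bounds for approximating multi-vector scores, and Agarwal et al. (2026) use sign-rank to separate single-vector from multi-vector rankings exponentially. These results do not bound the precision, but they require every score or comparison in an instance to be right. Ours allow almost all queries to fail, and apply to each independent-term model separately.

**Low rank with errors.** Tolerating a constant fraction of errors leads to probabilistic sign-rank (Alman and Williams, 2017) and approximate sign-rank. Bindua et al. (2026) explain why the available methods for the latter stop at the logarithm of the matrix size. For polynomial vocabularies and $L_Q=L_D$, Corollary 3 is nearly quadratic in that logarithm, at polylogarithmic precision.

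The closest technique is due to Alman (2026), who passed the corresponding barrier for matrix rigidity over $\mathbb F_3$. Zhou and Li (2026) extend his method to all finite fields and discuss obstacles to using it for sign-rank. From this work we take the idea of summing many rows of a low-rank matrix, passing to roots of unity, and exploiting the small number of possible sums.

**Other tools.** Lemma 1 adapts the hypercontractive arguments of Gavinsky et al. (2007) and Ben-Aroya et al. (2008). The split into light and heavy terms in Lemma 2 follows Friedman, Kahn and Szemerédi (1989). Hadar et al. (2019) show that detecting correlation $\lambda$ between unbiased bits or Gaussians takes about $\lambda^{-2}$ bits of communication. That statement fails for sparse text, where sending the whole query can be much cheaper. Theorem 1 shows that it continues to hold for inner products, up to logarithmic and precision factors.

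## 5 Conclusion

On independent-term text, a finite-precision dual encoder of dimension $k$ can use query–document correlations down to roughly $1/\sqrt k$, and no further. Term weighting followed by random projection already reaches this limit. Learning may still help greatly with dependencies between terms, which our optimality result does not address. But it cannot remove the cost of finding a few shared words in a long document, which supports pairing dense encoders with a sparse index.

## A Proofs

We use three standard tools.

**Poisson identities.** For $Q\sim\mathrm{Poi}(\alpha)$ and bounded $\phi$, the Poisson mass function gives
$$\mathbb E[Q_w\phi(Q)]=\alpha_w\,\mathbb E\,\phi(Q+e_w),\qquad \frac{\partial}{\partial\alpha_w}\mathbb E\,\phi(Q)=\mathbb E[\phi(Q+e_w)-\phi(Q)].\tag{1}$$
Regard $Q$ as a collection of tokens, $Q_w$ of them of type $w$. Iterating the first identity gives
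$$\mathbb E\sum{}^{*}\,\phi(Q;\mathbf w)=\sum_{\mathbf w\in[v]^t}\alpha_{w_1}\cdots\alpha_{w_t}\,\mathbb E\,\phi(Q+e_{w_1}+\dots+e_{w_t};\mathbf w),\tag{2}$$
where $\sum^*$ runs over ordered $t$-tuples of distinct tokens, and $\mathbf w$ lists their types.

**Hypercontractivity** (O'Donnell, 2014, Chapter 9). If $E\subseteq\{\pm1\}^n$ has uniform measure $p$ and $0<\gamma\le1$, then
$$\sum_{T\subseteq[n]}\gamma^{|T|}\,\widehat{1_E}(T)^2\le p^{2/(1+\gamma)}.\tag{3}$$

**Random projections** (Achlioptas, 2003; Luan et al., 2020, §A.1–A.2). If $A$ has $k$ rows of independent uniform entries $\pm1/\sqrt k$, then for fixed $x,y$ and $0<\epsilon<1$,
$$\Pr\big[|\langle Ax,Ay\rangle-\langle x,y\rangle|>\epsilon\|x\|\|y\|\big]\le4e^{-k\epsilon^2/12}.\tag{4}$$

### A.1 Lemma 1

*Proof.* Generate each $D_j$ by drawing candidate tokens $\tilde D_j\sim\mathrm{Poi}(2\beta)$ and keeping each one with probability $\frac12$. Let $\Delta_{\mathbf w}(\tilde D)$ be the expression defining $\Delta_{\mathbf w}$, with expectations conditioned on $\tilde D=(\tilde D_1,\dots,\tilde D_t)$. By Jensen's inequality, $|\Delta_{\mathbf w}|^2\le\mathbb E|\Delta_{\mathbf w}(\tilde D)|^2$.

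Given $\tilde D$, the value of $U$ is a function on a Boolean cube with one sign per candidate, where $+1$ means kept. Call a set $T$ of candidates a *transversal* if it contains exactly one token from each $\tilde D_j$. Let $\mathbf w(T)$ list its types. Taking a difference in each coordinate of $T$ and averaging over the others gives
$$\Delta_{\mathbf w(T)}(\tilde D\setminus T)=2^t\,\widehat{\varphi_{\mathbf w(T)}\circ U}(T).$$
Applying the first identity in (1) to each $\tilde D_j$, whose rates are $2\beta$, we obtain
$$\sum_{\mathbf w}\beta_{w_1}\cdots\beta_{w_t}|\Delta_{\mathbf w}|^2\le2^{-t}\,\mathbb E\sum_{T}\big|\Delta_{\mathbf w(T)}(\tilde D\setminus T)\big|^2=2^t\,\mathbb E\sum_T\big|\widehat{\varphi_{\mathbf w(T)}\circ U}(T)\big|^2,\tag{5}$$
with the sums over transversals.

Fix $\tilde D$. Let $E_u$ be the nonempty level sets of $U$ on the cube, with measures $p_u$. Since $|\varphi_{\mathbf w}|\le1$ and $\sum_up_u=1$, Cauchy–Schwarz gives
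$$\big|\widehat{\varphi_{\mathbf w(T)}\circ U}(T)\big|^2\le\Big(\sum_u|\widehat{1_{E_u}}(T)|\Big)^2\le\sum_u\frac{\widehat{1_{E_u}}(T)^2}{p_u}.$$
By (3), the sum of the right side over all $T$ of size $t$ is at most
$$\gamma^{-t}\sum_up_u^{(1-\gamma)/(1+\gamma)}\le\gamma^{-t}(e^\kappa)^{2\gamma/(1+\gamma)}\le\gamma^{-t}e^{2\gamma\kappa}.$$
The first inequality uses concavity and the fact that there are at most $e^\kappa$ level sets. Substituting into (5) proves the lemma. ∎

### A.2 Lemma 2

*Proof.* Note that $\kappa\ge1$ and $|G|=e^\kappa$. For $x\in G$, define
$$h_w(x)=\mathbb E\big[\chi(x,g(D+e_w))-\chi(x,g(D))\big].$$
Choose $\sigma_w$ of modulus one with $\sigma_w\mathbb E\nabla_wz=|\mathbb E\nabla_wz|$. Put $y_w(x)=\sigma_w\sqrt{\beta_w/\alpha_w}\,h_w(x)$, with $y_w=0$ if $\alpha_w\beta_w=0$.

We have $\mathbb E\nabla_wz=\mathbb E[h_w(f(Q+e_w))-h_w(f(Q))]$. By (1), the quantity to be bounded therefore equals
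$$\mathbb E\sum_w(Q_w-\alpha_w)\operatorname{Re}y_w(f(Q)).\tag{6}$$
For $\beta_w>0$, the variables $(D_w-\beta_w)/\sqrt{\beta_w}$ are orthonormal. By (1), the coefficients of $\chi(x,g(D))$ against them are $\sqrt{\beta_w}\,h_w(x)$. Bessel's inequality gives
$$\sum_w\alpha_w|y_w(x)|^2\le1\quad\text{for every }x\in G.\tag{7}$$
Call $w$ *light* for $x$ if $|y_w(x)|\le\kappa^{-1/2}$, and *heavy* otherwise. We split (6) according to whether $w$ is light or heavy for $f(Q)$.

**Light terms.** For fixed $x$, let $V_x=\sum_{w\text{ light}}(Q_w-\alpha_w)\operatorname{Re}y_w(x)$. Use the Poisson moment generating function, the inequality $e^u-1-u\le u^2$ for $|u|\le1$, and (7). They give $\mathbb Ee^{\sqrt\kappa V_x}\le e^\kappa$. Hence
$$\mathbb EV_{f(Q)}\le\mathbb E\max_xV_x\le\kappa^{-1/2}\ln\sum_{x\in G}\mathbb Ee^{\sqrt\kappa V_x}\le2\sqrt\kappa.$$

**Heavy terms.** By (7), $\sum_{w\text{ heavy}}\alpha_w|y_w(x)|\le\sqrt\kappa$ for every $x$. It remains to bound the expectation of $\sum_{w\text{ heavy}}Q_w|y_w(f(Q))|$.

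Give each query token of type $w$ the value $|y_w(f(Q))|$. Sort these values as $Y_1\ge Y_2\ge\cdots$, padding with zeros. The remaining sum is
$$\sum_{t\ge1}Y_t\,1[Y_t>\kappa^{-1/2}].\tag{8}$$
Counting the orderings of the top $t$ tokens gives
$$t!\,Y_t^{2t}\le\sum{}^*\prod_{j=1}^t|y_{w_j}(f(Q))|^2.$$
Write $x_{\mathbf w}=f(Q+e_{w_1}+\dots+e_{w_t})$. By (2),
$$t!\,\mathbb EY_t^{2t}\le\mathbb E\sum_{\mathbf w}\beta_{w_1}\cdots\beta_{w_t}\Big|\prod_{j=1}^th_{w_j}(x_{\mathbf w})\Big|^2.$$

Now fix $Q$, and apply Lemma 1 with
$$U(d_1,\dots,d_t)=g(d_1)+\dots+g(d_t)\in G,\qquad\varphi_{\mathbf w}(u)=\chi(x_{\mathbf w},u).$$
The character turns this sum into a product, and the $D_j$ are independent, so $\Delta_{\mathbf w}=\prod_jh_{w_j}(x_{\mathbf w})$ exactly. Take $\gamma=\min(1,t/(2\kappa))$, so that $e^{2\gamma\kappa}\le e^t$. Since $t!\ge(t/e)^t$,
$$\mathbb EY_t^{2t}\le\Big(\frac{2e^2}{\gamma t}\Big)^t.$$

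If $t\le30\kappa$, then $1/\gamma\le30\kappa/t$, and so
$$\mathbb EY_t\le(\mathbb EY_t^{2t})^{1/(2t)}\le22\sqrt\kappa/t.$$
If $t>30\kappa$, then $\gamma=1$, and
$$\mathbb E\big[Y_t1[Y_t>\kappa^{-1/2}]\big]\le\kappa^{t-1/2}\,\mathbb EY_t^{2t}\le(2e^2\kappa/t)^t\le2^{-t}.$$
Thus (8) has expectation at most $22\sqrt\kappa\,(1+\ln(30\kappa))+1$. Adding the earlier contributions, which total $3\sqrt\kappa$, completes the proof. ∎

### A.3 Theorem 1

*Proof.* We may assume $\lambda\le\frac12$, since otherwise the bound is trivial.

**Characters.** Let $z$ be as in Lemma 2. For $\nu\in[0,1]$, draw independent $X,Y,Z$ with Poisson rates $\alpha-\nu\mu$, $\beta-\nu\mu$ and $\nu\mu$. Put $\Phi(\nu)=\mathbb Ez(X+Z,Y+Z)$. Then $\Phi(0)=\mathbb Ez(Q,D')$ and $\Phi(1)=\mathbb Ez(Q,D)$. By the second identity in (1),
$$\Phi'(\nu)=\sum_w\mu_w\,\mathbb E\nabla_wz(X+Z,Y+Z).$$
If $\mu_w>0$, the ratios $\mu_w/\alpha_w$ and $\mu_w/\beta_w$ are at most 1 and have product at most $\frac14$. One of them is therefore at most $\frac12$, which gives
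$$(\alpha_w-\nu\mu_w)(\beta_w-\nu\mu_w)\ge\tfrac12(1-\nu)\alpha_w\beta_w.$$
So for $\nu<1$,
$$\mu_w\le\lambda\sqrt{\frac2{1-\nu}}\,\sqrt{(\alpha_w-\nu\mu_w)(\beta_w-\nu\mu_w)}.$$
Condition on $Z$, and apply Lemma 2 to $X,Y$ and the maps $f(\cdot+Z)$, $g(\cdot+Z)$. Integrating over $\nu$ yields
$$|\mathbb Ez(Q,D)-\mathbb Ez(Q,D')|\le C\lambda\sqrt\kappa\ln(2\kappa).\tag{9}$$

**Thresholds.** Scores are integers of absolute value at most $S_0=k4^B$. We may therefore take $\tau(q)$ to be an integer in $[-S_0-1,S_0]$. Let $M=4S_0+3$. Then $S>\tau$ exactly when $S-\tau$ lies in $\{1,\dots,2S_0+1\}$ modulo $M$.

Expand the indicator of this interval in the characters of $\mathbb Z_M$. Summing a geometric series shows that the coefficient at frequency $\theta$, for $0<|\theta|<M/2$, has modulus at most
$$\frac1{M|\sin(\pi\theta/M)|}\le\frac1{2|\theta|}.$$
These moduli sum to at most $1+\ln M$. The constant term cancels between the two distributions.

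Each character $e^{2\pi i\theta(S-\tau)/M}$ has the form required in (9), with $n=k+1$, query map $\theta\,(f(q),-\tau(q))$ and document map $(g(d),1)$. Finally, $\ln M=O(\Lambda)$, $\kappa=O(k\Lambda)$ and $\ln(2\kappa)=O(\Lambda)$. Summing (9) over the frequencies proves the theorem. ∎

### A.4 Theorem 2

*Proof of (a).* Every independent-term model arises from a Poisson model by recording which counts are nonzero. The rates are determined by
$$e^{-\alpha_w}=1-a_w,\qquad e^{-\beta_w}=1-b_w,\qquad e^{-\alpha_w-\beta_w+\mu_w}=\Pr[q_w=d_w=0].$$
Here $\mu_w\ge0$ because $\rho_w\ge0$. Also $\mu_w\le\min(\alpha_w,\beta_w)$, because the last probability is at most each of the first two. Since $\alpha_w,\beta_w\le\ln2$,
$$\rho_w=\frac{e^{\mu_w}-1}{\sqrt{(e^{\alpha_w}-1)(e^{\beta_w}-1)}}\ge\frac{\mu_w}{2\sqrt{\alpha_w\beta_w}}.\tag{10}$$
The terms with $\rho_w<\lambda$, which we call weak, thus form a $2\lambda$-weak Poisson model.

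Condition on the distractors, the gold position, and the other coordinates of the query and gold document. Success is then an event of the form $S(q,d)>\tau(q)$. By Theorem 1, independently resampling the weak coordinates of the gold document changes its probability by at most $C\lambda\sqrt k\,\Lambda^{5/2}$.

After resampling, the weak coordinates of the query and of all $N$ documents are independent of the other coordinates and of the gold position. They serve only as randomness for a ranker that sees the other terms. Its recall is at most $R(\lambda)$. ∎

*Proof of (b).* We achieve recall $R(\lambda)-12\delta$, and the claim follows by rescaling $\delta$. Discard the terms with $\rho_w<\lambda$. Let $P_w$ be the law of $(q_w,d_w)$, and let $P_w^\otimes$ be the product of its marginals.

**Smoothing.** Put $\zeta=\delta/v$. If $\min(a_w,b_w)<\zeta$, replace $P_w$ by $P_w^\otimes$ and discard the term, which is now uninformative. Otherwise replace $P_w$ by $(1-\zeta)P_w+\zeta P_w^\otimes$.

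Each replacement preserves the marginals and costs at most $2\zeta$ in total variation. So every ranker's recall changes by at most $2\delta$. We work in the smoothed model from now on. Its correlations are at least $\lambda/2$, and its likelihood ratios $\ell_w=P_w/P_w^\otimes$ lie in $[\zeta,1/\zeta]$.

**Selecting terms.** Let $H_w=1-\mathbb E_{P_w^\otimes}\sqrt{\ell_w}\in[0,1]$ and $H=\ln(N/\delta)$. If $\sum_wH_w\le H+1$, keep all terms. Otherwise keep a subset with $\sum_wH_w\in[H,H+1]$. Let $\ell=\prod_w\ell_w$ over the kept terms.

In the second case, a gold document $d$ and a distractor $d'$ satisfy
$$\Pr[\ell(q,d')\ge\ell(q,d)]\le\mathbb E\sqrt{\frac{\ell(q,d')}{\ell(q,d)}}=\mathbb E_q\Big(\mathbb E_{d'}\sqrt{\ell(q,d')}\Big)^2\le\prod_w(1-H_w)\le\frac\delta N,$$
where we used $\mathbb E_{d'}\sqrt{\ell(q,d')}\le1$. Ranking by $\ell$ then has recall at least $1-\delta$. In both cases, the optimal recall on the kept terms is at least $R(\lambda)-3\delta$.

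**Weighting terms.** Let $\mathrm{cov}_w$ be the covariance of $q_w$ and $d_w$, and let $\sigma_w,\sigma'_w$ be their standard deviations. Define
$$c_w=\ln\frac{\ell_w(1,1)\ell_w(0,0)}{\ell_w(1,0)\ell_w(0,1)}>0,$$
$$x_w=\sqrt{c_w\sigma_w'/\sigma_w}\,(q_w-a_w),\qquad y_w=\sqrt{c_w\sigma_w/\sigma'_w}\,(d_w-b_w).$$
Then $\ln\ell(q,d)=\langle x,y\rangle+\psi_Q(q)+\psi_D(d)$ for some functions $\psi_Q,\psi_D$.

For $u>0$ we have $(u-1)\ln u\le(4+|\ln u|)(\sqrt u-1)^2$, which follows from $\xi\coth\xi\le1+|\xi|$ at $\xi=\frac14\ln u$. Therefore
$$c_w\mathrm{cov}_w=\mathbb E_{P_w^\otimes}[(\ell_w-1)\ln\ell_w]\le2(4+\ln(1/\zeta))H_w.$$
With $J=2(4+\ln(1/\zeta))(H+1)$, it follows that
$$\mathbb E\|x\|^2=\mathbb E\|y\|^2=\sum_wc_w\sigma_w\sigma'_w\le2J/\lambda.$$
Call a query or document *regular* if its vector $x$ or $y$ has squared norm at most $K=2J/(\lambda\delta)$. Each is regular with probability at least $1-\delta$.

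**Projecting.** Let $A$ be a Rademacher matrix with $\lceil12K^2\delta^{-2}\ln(4N/\delta)\rceil$ rows, which is within the claimed dimension. Encode the query as $(Ax,1)$ and a regular document as $(Ay,\psi_D(d))$. Encode every other document as $(0,-K-\max|\psi_D|-3)$. All coordinates are bounded by a polynomial in $kv/\delta$. Rounding to $O(\ln(kv/\delta))$ bits thus changes scores by at most $\delta$, and rescaling makes the vectors integral.

By (4), the following holds with probability at least $1-2\delta$, measuring scores before rescaling. The query is regular, every regular document scores within $2\delta$ of $\ln\ell-\psi_Q$, and every other document scores below all regular ones.

**Bounding the loss.** Given $A$ and the kept coordinates of the query and all documents, the posterior probability that position $i$ is gold is proportional to $\ell(q,d_i)$. On the event above, the regular document with the $j$th highest score has likelihood ratio at least $e^{-4\delta}$ times the $j$th highest ratio among regular documents.

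The returned set therefore has posterior mass at least that of the optimal set, less $4\delta$, less the mass of the irregular documents. This last mass has expectation at most $\delta$, since that expectation is the probability that the gold document is irregular. The total loss from the optimum is at most $7\delta$.

Fix a matrix $A$ that does at least as well as average. Its recall is at least $R(\lambda)-10\delta$ in the smoothed model, and so at least $R(\lambda)-12\delta$ in the original one. ∎

### A.5 Corollaries 2 and 3

*Proof of Corollary 2.* The length model is $\lambda$-weak with $\lambda=s/\sqrt{L_QL_D}$. Condition on the distractors and the gold position, and apply Theorem 1. If the gold document is independent of the query, recall is $r/N$ by symmetry. This gives the first claim.

For uniform $p$, the gold document shares a term with the query with probability at least $1-e^{-s}$. Each distractor does so with probability at most $\sum_w\alpha_w\beta_w=L_QL_D/v\le\delta/N$. This proves the claim for Boolean inner product.

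All rates are at most $\ln2$, so by (10) all Boolean correlations are at least $\lambda/2$. Theorem 2(b), applied at $\lambda/2$, gives the last claim. ∎

*Proof of Corollary 3.* Use the uniform length model with expected lengths $L_Q/2$ and $L_D/2$, and with $s=3$, $N=2$, $r=1$. Apply the encoder to the Boolean versions of the three texts. Three events can invalidate the triple:

- Some text exceeds its length limit. By the Poisson Chernoff bound, this has probability at most $3(e/4)^{15}<0.01$.
- The gold document misses the query, with probability at most $e^{-3}<0.05$.
- The distractor meets the query, with probability at most $L_QL_D/(4v)\le0.01$.

Recall is therefore at least $0.93\cdot\frac34>0.69$. Corollary 2 bounds it by $\frac12+C\sqrt{k/(L_QL_D)}\,\Lambda^{5/2}$, and the result follows. ∎

### A.6 Theorem 3

*Proof.* Condition on the distractors and the gold position. Success is the union of the $m$ events $\langle f_j(Q),g_j(D)\rangle>\tau(Q)$, for a common threshold function $\tau$.

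By Theorem 1, each event has probability at most $C\lambda\sqrt k\,\Lambda^{5/2}$ more than it would have with an independent gold document. That independent probability is at most the corresponding probability of success, which averages to $r/N$. A union bound gives the first claim. Setting $\lambda=s/\sqrt{L_QL_D}$ gives the second. ∎

**The constructions.** Partition the vocabulary into $m$ segments of size at most $2v/m$. By Poisson tail bounds, with probability $1-\delta$ every query segment has $O(L_Q/m+\ln(mN/\delta))$ terms, and every document segment has $O(L_D/m+\ln(mN/\delta))$ terms.

Let $f_j$ and $g_j$ be the Rademacher projections of the $j$th Boolean segments. By (4), a dimension of the order of the product of these two bounds times $\ln(mN/\delta)$ preserves all $mN$ inner products to within $\frac13$, with probability $1-\delta$.

Documents disjoint from the query then score at most $\frac13$, and all others score at least $\frac23$. Recall is at least $1-e^{-s}-3\delta$. Multiplying the vectors by $\sqrt k$ makes their entries integers of absolute value at most $v$.

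For a single query vector, project the whole query instead. This replaces $L_Q/m$ by $L_Q$ and leaves the rest of the argument unchanged.
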